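# How Fast Can Preferences over Few Alternatives Be Explained by Boolean Attributes?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BAM problem asks whether a profile of possibly incomplete preference orders over $m$ alternatives can be explained by $k$ Boolean attributes. Anzinger, Chen, Hatschka, Sorge, and Temper solved it in time $2^{O(m^3)}$ times a polynomial. We lower the exponent to $5/2$ and give a matching reduction: profiles with $O(N^{2/5})$ alternatives can simulate every CNF formula with $N$ variables and clause width at most $N^{1/10}$, using a fixed base profile and one voter per clause.

Hence the bound $2^{O(m^{5/2})}$ is optimal unless satisfiability of polynomial-size CNF formulas can be decided in time $2^{o(N)}$. Moreover, BAM has no polynomial kernel in $m+k$ unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. Without any assumption, we show that the number of maximal sets of preference orders explainable by $k$ attributes is $2^{\Theta(m^{5/2})}$ for the worst $k$.

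## 1 Introduction

How much freedom is there in explaining preferences over a few alternatives? Suppose that many guests each rank some of $m$ holiday flats. We may try to account for their rankings by hidden yes/no features, such as a balcony or a quiet street. Each flat has some features, each guest cares about some, and a higher-ranked flat must offer that guest more of them.

Anzinger et al. (2026) call such an explanation a *Boolean attribute model*. They introduced the problem BAM of deciding whether $k$ attributes suffice for a profile $\mathcal P$, and showed that it is NP-complete but fixed-parameter tractable in $m$. Their algorithm accepts if $k\ge m(m-1)$. Otherwise it tries all $2^{mk}$ ways to give attributes to the alternatives, which takes time $2^{O(m^3)}|\mathcal P|^{O(1)}$.

Their hardness proof spends one alternative per vertex of a 3-Coloring instance. It therefore excludes only time $2^{o(m)}|\mathcal P|^{O(1)}$ under the Exponential Time Hypothesis (ETH). We know of no better published bound on either side.

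**Our contribution.** Our main result (Theorem 1) stores $\Theta(m^{5/2})$ Boolean variables in the attributes of $m$ alternatives. Any clause of width up to $\Theta(m^{1/4})$ can then be enforced by adding one voter. Table 1 lists the consequences. All lower bounds use incomplete orders, which the definition of BAM allows.

| | Anzinger et al. | This paper | Assumption |
|---|---|---|---|
| Time, upper bound | $2^{O(m^3)}$ | $2^{O(m^{5/2})}$ [T4] | none |
| Time, excluded | $2^{o(m)}$ (implicit, under ETH) | $2^{o(m^{5/2})}$ [T2] | CNF hypothesis |
| Kernel in $m$ | exponential | not polynomial [C1] | $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$ |
| Maximal domains, worst $k$ | $2^{O(m^3)}$ (implicit) | $2^{\Theta(m^{5/2})}$ [T3] | none |
| Voters in a minimal no-instance | – | can be $2^{\Omega(m^{1/4})}$ [T3] | none |

*Table 1: Overview. Running times omit polynomial factors. The CNF hypothesis says that satisfiability of polynomial-size CNF formulas with $N$ variables cannot be decided in time $2^{o(N)}$.*

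The difficulty is that one order can demand score differences of at most $m-1$, while we need individual control over about $m^{3/2}$ attributes. We first build voters who can be explained only if a Cauchy–Schwarz inequality is tight for every attribute. We then relax one of these voters by a measured amount, so that its set of attributes may change in a prescribed number of places. These changes read the stored variables.

**Related work.** Lower bounds of the form $2^{\Omega(m)}$ under ETH are known for other problems on rankings; see, for example, Boehmer, Bredereck, and Peters (2022). Closest in spirit to our reduction is the lower bound for Edge Clique Cover by Cygan, Pilipczuk, and Pilipczuk (2016), where rigid gadgets also use up a budget of sets. Their parameter corresponds to $k$ rather than $m$. Knop, Pilipczuk, and Wrochna (2020) compress a formula into few rows of an integer program, gaining a logarithmic factor.

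A refutation of ETH (Impagliazzo and Paturi 2001) has recently been claimed; see Dias and Lima (2026). We have not checked that claim. Our reduction is unconditional, and its number of alternatives does not depend on the number of clauses. Theorem 2 thus needs only the CNF hypothesis, which is implied by ETH and also by the hardness of the $\kappa\times\kappa$ Clique problem of Lokshtanov, Marx, and Saurabh (2018).

We borrow the inner-product bent function (Rothaus 1976), superimposed codes from polynomials (Kautz and Singleton 1964), and the width reduction of Schuler (2005). The upper bound combines the idea of Kashin representations (Kashin 1977; Lyubarskii and Vershynin 2010) with Spencer's (1985) discrepancy theorem.

## 2 Preliminaries

Proofs of statements marked (⋆) are in the appendix. We write $[t]=\{1,\dots,t\}$ and use $\triangle$ for symmetric difference. The indicator of a condition $E$ is $\mathbb 1[E]$.

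**Preference profiles and BAMs.** A *profile* $\mathcal P$ consists of $m$ alternatives and $n$ voters. Each voter $v$ has a linear order $\succ_v$ on some of the alternatives. A *$k$-BAM* for $\mathcal P$ assigns subsets $\mathsf{has}(c)$ and $\mathsf{cares}(v)$ of a $k$-element attribute set to all alternatives $c$ and voters $v$, such that every voter is *explained*. This means that
$$\mathrm{score}_v(c)=|\mathsf{has}(c)\cap\mathsf{cares}(v)|$$
strictly decreases along $\succ_v$. Unused attributes are allowed, so a $k$-BAM yields a $(k+1)$-BAM.

> **BAM**
> **Input:** A profile $\mathcal P$ and an integer $k\ge0$.
> **Question:** Does $\mathcal P$ have a $k$-BAM?

**The CNF hypothesis.** This is the following statement: for some constant $\ell$, satisfiability of CNF formulas with $N$ variables and $O(N^\ell)$ clauses cannot be decided in time $2^{o(N)}$. ETH implies it with $\ell=3$.

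In $\kappa\times\kappa$ Clique, one seeks a clique with one vertex from each row in a graph on $[\kappa]\times[\kappa]$. Writing the choices in binary gives a formula with $\kappa\lceil\log_2\kappa\rceil$ variables and $O(\kappa^4)$ clauses. So the CNF hypothesis also holds if this problem has no $2^{o(\kappa\log\kappa)}$-time algorithm.

**Fundamental properties.** A *target function* for a voter is a bijection $\tau$ from the ranked alternatives onto an interval of integers that decreases along the order. Consecutive scores of an explained voter differ by at least one, which gives the following.

**Observation 1.** *Let $\tau$ be a target function for $v$. If $\mathrm{score}_v-\tau$ is constant, then $v$ is explained. Conversely, if $v$ is explained and $c\succ_v c'$, then*
$$\mathrm{score}_v(c)-\mathrm{score}_v(c')\ge\tau(c)-\tau(c').$$
*If in addition equality holds for the first and last alternatives, then $\mathrm{score}_v-\tau$ is constant.*

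The next identity describes how a score changes when the attributes in $F$ are toggled. It is checked one element of $F$ at a time.

**Observation 2.** *For all attribute sets $K,F$ and every alternative $c$,*
$$|\mathsf{has}(c)\cap(K\triangle F)|=|\mathsf{has}(c)\cap K|+|F\cap(\mathsf{has}(c)\triangle K)|-|F\cap K|.$$

The last term does not depend on $c$. Our upper bounds use the following lemma.

**Lemma 1 (⋆).** *There is a constant $C$ such that, for every $m$, one $\mathsf{has}$ function with at most $Cm^{3/2}$ attributes can explain every preference order over $m$ alternatives.*

**Sign vectors.** Let $q=2^d$ with $d\ge2$, and let $\Gamma=\mathbb F_2^d\times\mathbb F_2^d$. We multiply vectors of $\mathbb R^\Gamma$ pointwise and use the standard inner product. For $u,x\in\Gamma$, define
$$\chi_u(x)=(-1)^{u_1\cdot x_1+u_2\cdot x_2},\qquad b(x)=(-1)^{x_1\cdot x_2}.$$
Both $\{\chi_u\}$ and $\{b\chi_w\}$ are orthogonal bases consisting of vectors of length $q$. Summing over $x_2$ first gives
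$$\langle b\chi_w,\chi_u\rangle=q\,b(u+w).\tag{1}$$

Put $S=\{\pm b\chi_w:w\in\Gamma\}$ and $\psi_u=-b(u)\chi_u$. For $W\subseteq\Gamma$, put $\Psi_W=\sum_{u\in W}\psi_u$. By (1), and by summing over $u_2$ first, respectively,
$$\langle b,\psi_u\rangle=-q,\qquad \Psi_{A\times\mathbb F_2^d}(x)=-q\,b(x)\,\mathbb 1[x_2\in A]\quad\text{for }A\subseteq\mathbb F_2^d.\tag{2}$$

Preference orders are strict, so we will need a vector that breaks ties.

**Lemma 2 (⋆).** *One can compute, in time polynomial in $q$, integers $e_u$ with $|e_u|\le6q$ such that $z=\sum_{u\in\Gamma}e_u\chi_u$ has the following properties.*

*(i) $|z(x)|\le6q^2$ for all $x\in\Gamma$, and $|\langle s,z\rangle|\le6q^3$ for all $s\in S$.*

*(ii) If $x\ne x'$, then $|z(x)|$ and $|z(x')|$ differ by at least $2$. If $x_2\ne x_2'$, they differ by at least $q$.*

## 3 Transversal Completion

We reduce through a matrix problem. A *partial matrix of order $q$* has entries in $\{0,1,*\}$ and at most $3q^2$ rows. Its columns form $q^2/4$ *groups* of $T=200q$ columns each.

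A *completion* replaces every $*$ by $0$ or $1$. A *transversal* is a set with exactly one column from each group. A *test* $(I,y)$ consists of a set $I$ of rows and demands $y\in\{0,1\}^I$. A completion $X$ *passes* the test if some transversal $F$ satisfies $\sum_{j\in F}X(i,j)=y_i$ for all $i\in I$.

> **Transversal Completion**
> **Input:** A partial matrix $X^0$ and a set of tests.
> **Question:** Does some completion of $X^0$ pass all the tests?

**Lemma 3.** *Let $q\ge256$ be a power of two. There is a partial matrix $X^0$ of order $q$ with $q^5/16$ entries $*$, viewed as Boolean variables, with the following property. For every clause with at most $\sqrt q$ literals, there is a test that a completion passes if and only if it satisfies the clause. The matrix and each test are computable in time polynomial in $q$.*

*Proof.* We describe the matrix and then the tests.

**Columns.** Half of the groups contain $4q$ *storage columns* each, for a total of $q^3/2$. The other groups are indexed by $i\in[q^2/8]$. Group $i$ contains one *filler* and $2q$ *probes* $(i,\beta,a)$, where $\beta\in\{0,1\}$ and $a\in\mathbb F_q$. All remaining columns are zero, and every group contains a zero column.

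There are $3q^3/4$ storage columns and probes in total. Give each such column $j$ its own polynomial $p_j$ of degree at most two over $\mathbb F_q$.

**Rows.** Entries not mentioned are $0$.

- *Variable row* $i\in[q^2/8]$ has $*$ in every storage column, $1$ in the filler of group $i$, and $1-\beta$ in each probe $(i,\beta,a)$.
- One *marker row* has $1$ in all storage columns. A second one has $1$ in all probes.
- *Address row* $(\theta,a)\in\mathbb F_q^2$ has $\mathbb 1[p_j(\theta)=a]$ in each storage column or probe $j$.
- *Link row* $(\theta,a)\in\mathbb F_q^2$ has $\mathbb 1[p_j(\theta)=a]$ in each storage column $j$, and $\mathbb 1[a'\ne a]$ in each probe $(i,\beta,a')$.

This gives at most $3q^2$ rows and exactly $q^5/16$ entries $*$.

**Tests.** Consider a clause $\bigvee_{t\in[\ell]}(X(i_t,j_t)=\beta_t)$ with $\ell\le\sqrt q$. Two of our polynomials agree in at most two points, and $2\binom\ell2<q$. So there is a point $\theta^*$ at which the distinct polynomials among $p_{j_1},\dots,p_{j_\ell}$ take distinct values.

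Let $Z$ consist of the columns $j_t$ and the probes $(i_t,\beta_t,p_{j_t}(\theta^*))$ for $t\in[\ell]$. The test demands

- sum $1$ in both marker rows, all variable rows, and all link rows of the form $(\theta^*,a)$;
- sum $0$ in every address row that vanishes on $Z$.

For the "if" part, suppose that $X(i_t,j_t)=\beta_t$. Select $j_t$ and the probe $(i_t,\beta_t,p_{j_t}(\theta^*))$. For each $i\ne i_t$ with $X(i,j_t)=0$, select the filler of group $i$. Select zero columns in all other groups. This transversal meets every demand.

For the "only if" part, let a transversal $F$ meet the demands. By the marker rows, $F$ contains exactly one storage column $j$ and exactly one probe.

Both lie in $Z$. Indeed, the polynomial of a column outside $Z$ agrees with polynomials of $Z$ in at most $2|Z|\le4\sqrt q<q$ points. Such a column therefore has a $1$ in an address row with demand $0$.

So the probe is $(i_t,\beta_t,p_{j_t}(\theta^*))$ for some $t$. It contributes $0$ to link row $(\theta^*,p_{j_t}(\theta^*))$. Hence $p_j(\theta^*)=p_{j_t}(\theta^*)$, which gives $j=j_t$. The filler of group $i_t$ is not in $F$, because the probe is. Variable row $i_t$ now reads $X(i_t,j_t)+1-\beta_t=1$, so the clause is satisfied. ∎

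## 4 BAM

**General complexity.** All our lower bounds follow from one construction.

**Theorem 1.** *There is a constant $\gamma$ such that for every $N\ge1$ there are*

- *a profile $\mathcal B$ with at most $\gamma N^{2/5}$ alternatives and $O(N^{3/5})$ voters,*
- *an integer $k=O(N^{3/5})$, and*
- *for each clause $Q$ with at most $N^{1/10}$ literals over $N$ fixed variables, a voter $v_Q$ who ranks some alternatives of $\mathcal B$,*

*with the following property. A set $\varphi$ of such clauses is satisfiable if and only if $\mathcal B$ together with the voters $v_Q$, $Q\in\varphi$, has a $k$-BAM. Each of $\mathcal B$, $k$, and $v_Q$ is computable in time polynomial in $N$.*

*Proof.* Let $q\ge256$ be the least power of two with $q^5\ge16N$. Then $q=O(N^{1/5})$ and $\sqrt q\ge N^{1/10}$. Take $X^0$ from Lemma 3, identify the variables with $N$ of its entries $*$, and turn each clause into a test. Set
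$$k=Tq^2=200q^3.$$
We construct a profile that has a $k$-BAM exactly when some completion passes all the tests.

First add $T+2$ rows to $X^0$: a zero row, an all-ones row, and $T$ *identifier rows*. The $t$-th identifier row has $1$ in the $t$-th column of every group and $0$ elsewhere. Number all rows $0,\dots,R$ so that row $0$ is the zero row and row $R$ is the all-ones row. Then $R\le4q^2$.

Fix $A\subseteq\mathbb F_2^d$ of size $q/4$, and index the groups by $U=A\times\mathbb F_2^d$. Take $e_u$ and $z$ from Lemma 2. Let $H$ be the set of integers within distance $63q^2$ of $50q^3$. Note that $H\subseteq[49q^3,51q^3]$.

**Alternatives.** We create

- two *frame alternatives* $a_x^+,a_x^-$ for each $x\in\Gamma$;
- a *register* $c_i$ for each row $i$;
- two *ruler alternatives* $r_t,r'_t$ for each $t\in H$.

These are at most $259q^2$ alternatives.

**Voters and their preferences.** We specify each order by a target function. Every voter has a sign vector $s\in S$, a center $\mu$, and positive radii $\rho(x)$, and gives the frame alternatives the targets
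$$\tau(a_x^\pm)=\mu\pm s(x)\rho(x).$$

For each $s\in S$ there is a *frame voter* $v_s$ with sign vector $s$. Its center and radii are
$$\mu_s=50q^3+\langle s,z\rangle/q,\qquad \rho_s(x)=50q^2+s(x)z(x).$$
Every unused integer $t$ between its smallest and largest target is given to $r_t$.

All other voters are *query voters*. A query voter is described by a triple $(W,I,y)$. Here $W\subseteq U$ is empty, a singleton, or all of $U$. The set $I$ of rows contains $0$ and $R$. We require $y_0=0$, $y_R=|W|$, and $y_i\in\{0,1\}$ for the other $i\in I$. The voter has sign vector $b$ and
$$\mu=\mu_b+\tfrac12|W|,\qquad \rho(x)=\rho_b(x)+\tfrac12b(x)\Psi_W(x),\qquad \tau(c_i)=\mu_b+2i+y_i\quad(i\in I).$$
Every unused integer $t$ between its smallest and largest target is given to $r'_t$. We create the following query voters.

- The *null voter* has $W=\emptyset$, all rows in $I$, and $y=0$.
- For each column $j$, say in group $u$, a *column voter* has $W=\{u\}$, $I=\{i:X^0(i,j)\ne*\}$, and $y_i=X^0(i,j)$.
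- For each clause $Q\in\varphi$, the voter $v_Q$ has $W=U$. Its pair $(I,y)$ is the test of $Q$, extended by $y_0=0$ and $y_R=|U|$.

The profile $\mathcal B$ consists of the $O(q^3)$ frame, null, and column voters.

**Claim 1.** *For each voter, the prescribed targets are distinct integers in $H$. The first and last alternatives form a pair $\{a_x^+,a_x^-\}$.*

*Proof.* The targets of frame voters are integers by (1). For a query voter,
$$\tau(a_x^\pm)=\mu_b\pm b(x)\rho_b(x)+\sum_{u\in W}\frac{1\pm\psi_u(x)}2,\tag{3}$$
which is an integer too.

By Lemma 2(ii), the radii $\rho_s(x)$ differ pairwise by at least $2$, and by at least $q$ when the second coordinates differ. A singleton $W$ changes each radius by $1/2$. By (2), $W=U$ subtracts $\frac q2\mathbb 1[x_2\in A]$. So the radii of every voter are distinct.

By Lemma 2(i), all radii lie in $[43q^2,\,56q^2+1]$. All centers are within $6q^2+q^2/8$ of $50q^3$. Thus the frame targets are distinct and lie in $H$.

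The register targets strictly increase with $i$ and lie within $9q^2$ of the center. Hence they lie strictly between the two targets of every frame pair. The pair with the largest radius supplies the first and last alternatives. ⋄

So the profile is well defined, and each order can be written down in time polynomial in $q$.

**The "only if" part.** Let $X$ be a completion that passes all tests.

For each $u\in\Gamma$, create a *class* of $T$ attributes. Give $100q+2e_u$ of them the *signature* $\sigma_\alpha=\chi_u$, and the other $100q-2e_u$ the signature $\sigma_\alpha=-\chi_u$. Both numbers lie in $[88q,112q]$. There are $k$ attributes, and
$$\sum_\alpha\sigma_\alpha=4z,\qquad\sum_\alpha\sigma_\alpha\sigma_\alpha^{\mathsf T}=k\cdot\mathrm{Id}.$$
Define
$$\mathsf{has}(a_x^\pm)=\{\alpha:\sigma_\alpha(x)=\pm1\},\qquad \mathsf{cares}(v_s)=K_s=\{\alpha:\langle s,\sigma_\alpha\rangle=q\}.$$
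By (1), every $\langle s,\sigma_\alpha\rangle$ equals $q$ or $-q$. Therefore
$$|\mathsf{has}(a_x^\pm)\cap K_s|=\frac14\sum_\alpha\Big(1+\frac{\langle s,\sigma_\alpha\rangle}q\Big)\big(1\pm\sigma_\alpha(x)\big)=\mu_s\pm s(x)\rho_s(x).\tag{4}$$

The classes outside $U$ contain $88q\cdot\frac34q^2=66q^3$ disjoint pairs of attributes with opposite signatures. Let $P_t$ be the union of the first $t$ pairs. Every $K_s$ contains exactly one attribute of each pair, so $|P_t\cap K_s|=t$. Put $\mathsf{has}(r_t)=P_t$. Now the scores of every frame voter equal its targets.

Write $K=K_b$. For $u\in U$, identify the attributes of class $u$ with the columns of group $u$. Let $J$ be the set of all these attributes. Then $|K\cap J|\le112q\cdot q^2/4=28q^3$. On $J$, define the remaining alternatives by
$$\mathsf{has}(c_i)\cap J=(K\cap J)\,\triangle\,\{j:X(i,j)=1\},\qquad \mathsf{has}(r'_t)\cap J=K\cap J.$$
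Outside $J$, give each of them a set $P_{t'}$, chosen so that
$$|\mathsf{has}(c_i)\cap K|=\mu_b+2i,\qquad|\mathsf{has}(r'_t)\cap K|=t.$$
This is possible because the required values lie between $28q^3$ and $66q^3$.

Consider a query voter $(W,I,y)$. There is a set $F\subseteq J$, consisting of one column from each group in $W$, with $\sum_{j\in F}X(i,j)=y_i$ for all $i\in I$. For the null voter take $\emptyset$, for a column voter take its column, and for $v_Q$ take a transversal that meets the demands of its test.

Let the voter care about $K\triangle F$. We check with Observation 2 that every ranked alternative $c$ gets score $\tau(c)-|F\cap K|$. For registers and ruler alternatives this is immediate from their definitions.

For the frame, (2) shows that an attribute of class $u$ has signature $\psi_u$ if it is outside $K$, and $-\psi_u$ if it is in $K$. In both cases it belongs to $\mathsf{has}(a_x^\pm)\triangle K$ exactly when $\psi_u(x)=\pm1$. Equations (3) and (4) then give the stated score. By Observation 1, all voters are explained.

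**The "if" part.** Now take an arbitrary $k$-BAM for the profile. Define the signature of an attribute $\alpha$ by
$$\sigma_\alpha(x)=\mathbb 1[\alpha\in\mathsf{has}(a_x^+)]-\mathbb 1[\alpha\in\mathsf{has}(a_x^-)].$$
By Observation 1, a voter $v$ with sign vector $s$ and radii $\rho$ satisfies
$$s(x)\sum_{\alpha\in\mathsf{cares}(v)}\sigma_\alpha(x)\ge2\rho(x)\qquad\text{for all }x\in\Gamma.\tag{5}$$
Call $v$ *tight* if equality holds for all $x$. By Claim 1 and Observation 1, $\mathrm{score}_v-\tau$ is constant for a tight voter.

**Claim 2.** *Every frame voter is tight. For all $s\in S$ and all attributes $\alpha$, the product $\langle s,\sigma_\alpha\rangle$ equals $q$ if $\alpha\in\mathsf{cares}(v_s)$, and $-q$ otherwise. Moreover,*
$$\sum_\alpha\langle\chi_u,\sigma_\alpha\rangle^2=Tq^4\qquad\text{for all }u\in\Gamma.\tag{6}$$

*Proof.* Sum (5) over all $x$ and all $2q^2$ frame voters. The terms involving $z$ cancel because $S=-S$, so the right-hand sides add up to $200q^6=kq^3$. Hence
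$$kq^3\le\sum_{s\in S}\ \sum_{\alpha\in\mathsf{cares}(v_s)}\langle s,\sigma_\alpha\rangle\le\sum_\alpha\sum_{w\in\Gamma}|\langle b\chi_w,\sigma_\alpha\rangle|\le\sum_\alpha q^2\|\sigma_\alpha\|_2\le kq^3.$$
The third inequality is Cauchy–Schwarz together with $\sum_w\langle b\chi_w,\sigma\rangle^2=q^2\|\sigma\|_2^2$.

All four inequalities must be equalities. The first makes every frame voter tight. The last two give $|\langle s,\sigma_\alpha\rangle|=q$ for all $s$ and $\alpha$. The second then says that $v_s$ cares about exactly the attributes with positive product.

Tightness reads $\sum_{\alpha\in\mathsf{cares}(v_s)}\sigma_\alpha=100q^2s+2z$. Subtracting the same equation for $-s$ and multiplying by $q$ gives
$$\sum_\alpha\langle s,\sigma_\alpha\rangle\,\sigma_\alpha=ks.$$
Since $S$ spans $\mathbb R^\Gamma$, this also holds with $\chi_u$ in place of $s$. Taking the inner product with $\chi_u$ gives (6), as $kq^2=Tq^4$. ⋄

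Put $K=\mathsf{cares}(v_b)$ and $D_i=\mathsf{has}(c_i)\triangle K$. Let $\tilde\sigma_\alpha=\sigma_\alpha$ for $\alpha\notin K$, and $\tilde\sigma_\alpha=-\sigma_\alpha$ for $\alpha\in K$. By Claim 2, $\langle b,\tilde\sigma_\alpha\rangle=-q$ for every $\alpha$.

**Claim 3.** *Let $v$ be a query voter $(W,I,y)$, and let $F=\mathsf{cares}(v)\triangle K$. Then*
$$|F|=|W|,\qquad\sum_{\alpha\in F}\tilde\sigma_\alpha=\Psi_W,\qquad|F\cap D_i|=y_i\quad\text{for all }i\in I.$$

*Proof.* Subtract the equalities (5) for $v_b$ from the inequalities (5) for $v$. This gives
$$b(x)\sum_{\alpha\in F}\tilde\sigma_\alpha(x)\ge b(x)\Psi_W(x)\qquad\text{for all }x.$$
Summing over $x$ yields $-q|F|\ge-q|W|$, so $|F|\le|W|$. If $|F|=|W|$, then all these inequalities are equalities. In that case $v$ is tight and $\sum_{\alpha\in F}\tilde\sigma_\alpha=\Psi_W$.

In particular, the null voter cares about exactly $K$ and is tight. Therefore $|\mathsf{has}(c_i)\cap K|-|\mathsf{has}(c_0)\cap K|=2i$ for every row $i$. For our voter $v$, Observation 2 now gives
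$$\mathrm{score}_v(c_i)-\mathrm{score}_v(c_0)=2i+|F\cap D_i|-|F\cap D_0|.\tag{7}$$
For $i=R$, the left-hand side is at least $2R+|W|$ by Observation 1. Thus
$$|F|\le|W|\le|F\cap D_R|-|F\cap D_0|.$$
It follows that $|F|=|W|$ and $F\cap D_0=\emptyset$. So $v$ is tight, and the left-hand side of (7) equals $2i+y_i$ for all $i\in I$. ⋄

Apply Claim 3 to the voter of a column $j$ in group $u$. We obtain an attribute $\alpha_j$ with $\tilde\sigma_{\alpha_j}=\psi_u$, such that $\mathbb 1[\alpha_j\in D_i]=X^0(i,j)$ whenever that entry is not $*$. Hence
$$X(i,j)=\mathbb 1[\alpha_j\in D_i]$$
is a completion of $X^0$.

The attributes $\alpha_j$ are distinct. Different groups have different vectors $\psi_u$, and the identifier rows separate the columns within a group.

Fix $u\in U$. The $T$ attributes $\alpha_j$ of group $u$ contribute $q^4$ each to (6), so they exhaust that sum. Consequently, the signature of every other attribute is orthogonal to $\psi_u$.

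Finally, apply Claim 3 to a voter $v_Q$. Take the inner product of $\sum_{\alpha\in F}\tilde\sigma_\alpha=\Psi_U$ with $\psi_u$. It shows that $F$ contains exactly one attribute $\alpha_j$ from group $u$, for each $u\in U$. Since $|F|=|U|$, the set $F$ contains nothing else. So $F$ corresponds to a transversal, whose sum in row $i\in I$ is $|F\cap D_i|=y_i$. Thus $X$ passes every test, and $\varphi$ is satisfiable by Lemma 3. ∎

The restriction on clause width costs little, by Schuler's branching argument.

**Theorem 2.** *Suppose that BAM is solvable in time $2^{f(m)}|\mathcal P|^{O(1)}$ for a non-decreasing function $f$. Then satisfiability of CNF formulas with $N$ variables and $L$ clauses is decidable in time*
$$2^{f(\gamma N^{2/5})+O(N^{9/10}\log(N+L))}.$$
*In particular, under the CNF hypothesis, BAM is not solvable in time $2^{o(m^{5/2})}|\mathcal P|^{O(1)}$.*

*Proof.* We may assume that no clause mentions a variable twice. Let $\ell=\lfloor N^{1/10}\rfloor$. While some clause has more than $\ell$ literals, branch in two ways: either shorten it to its first $\ell$ literals, or set these literals to false and simplify. The formula is satisfiable if and only if one of the two results is.

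A path in the search tree has at most $L$ steps of the first kind and at most $N/\ell$ of the second. So the tree has at most $(N+L+1)^{N/\ell}$ leaves. At each leaf, apply Theorem 1 and run the algorithm for BAM. This gives the stated time, which is $2^{o(N)}$ if $f(m)=o(m^{5/2})$ and $L$ is polynomial in $N$. ∎

Anzinger et al. observed that BAM has a kernel of exponential size in $m$. To exclude a polynomial one, we use a theorem of Dell and van Melkebeek (2014). Let $\ell\ge3$ and $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, no polynomial-time algorithm maps $\ell$-SAT instances with $N$ variables to equivalent instances, of any problem, with $O(N^{\ell-\varepsilon})$ bits.

**Corollary 1.** *Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, BAM has no kernel of size polynomial in $m+k$.*

*Proof.* Suppose there is a kernel of size $O((m+k)^t)$ for an integer $t\ge1$, and put $\ell=t+2$. For $N\ge\ell^{10}$, Theorem 1 turns an $\ell$-SAT instance into a BAM instance with $m+k=O(N)$. Its kernel has $O(N^{\ell-2})$ bits. ∎

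Our last lower bounds need no assumption. A *$k$-attribute domain* is a set of possibly incomplete orders over $m$ fixed alternatives that has a $k$-BAM. Let $\mathrm{dom}(m,k)$ count the inclusion-maximal ones.

Every maximal domain is the set of all orders that some $\mathsf{has}$ function can explain. Hence $\mathrm{dom}(m,k)$ is also the length of a shortest list of $\mathsf{has}$ functions that contains a solution for every yes-instance with these parameters. It measures how far the enumeration of Anzinger et al. can be pruned before looking at the voters.

**Theorem 3.** *The following hold for all sufficiently large $m$.*

*(i) $\max_k\mathrm{dom}(m,k)=2^{\Theta(m^{5/2})}$.*

*(ii) There is a no-instance of BAM with $m$ alternatives and $2^{\Omega(m^{1/4})}$ voters that becomes a yes-instance when any one voter is deleted.*

*Proof.* We always have $\mathrm{dom}(m,k)\le2^{mk}$. By Lemma 1, $\mathrm{dom}(m,k)=1$ for $k\ge Cm^{3/2}$. This gives the upper bound in (i).

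Apply Theorem 1 with $N=\lfloor(m/\gamma)^{5/2}\rfloor$, and add unranked alternatives until there are $m$. Each truth assignment is described by $N$ unit clauses. Their voters and $\mathcal B$ form a $k$-attribute domain. The union of two such domains encodes an unsatisfiable formula, so no maximal domain contains both. Hence $\mathrm{dom}(m,k)\ge2^N$.

For (ii), let $\ell=\lfloor N^{1/10}\rfloor=\Omega(m^{1/4})$. Take all $2^\ell$ clauses that mention each of $\ell$ fixed variables once. This formula is unsatisfiable, but each proper subset of it is satisfiable. So a minimal subprofile without a $k$-BAM retains all $2^\ell$ clause voters. ∎

**Tractability results.** With Lemma 1 as its acceptance rule, the enumeration algorithm of Anzinger et al. meets the bound of Theorem 2.

**Theorem 4.** *BAM is solvable in time $2^{O(m^{5/2})}|\mathcal P|^{O(1)}$.*

*Proof.* If $k\ge Cm^{3/2}$, accept. Otherwise try all $2^{mk}$ functions $\mathsf{has}$. For each of them, check every voter separately against all $2^k$ attribute sets. ∎

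## 5 Conclusion and Open Questions

Under the CNF hypothesis, the best possible dependence of BAM algorithms on the number of alternatives is $2^{\Theta(m^{5/2})}$. For algorithms that try a list of $\mathsf{has}$ functions depending only on $m$ and $k$, the same holds unconditionally.

Two questions remain. First, our voters rely on leaving some registers and ruler alternatives unranked. Is $5/2$ also the right exponent for complete orders? Second, the largest minimal no-instances have between $2^{\Omega(m^{1/4})}$ and $2^{O(m\log m)}$ voters, the latter being the number of distinct orders. What is their true size?

## A Additional Material for Section 2

### A.1 Proof of Lemma 1

We use Spencer's (1985) theorem in its rounding form (Lovász, Spencer, and Vesztergombi 1986). There is a constant $C_0$ with the following property. For every $0/1$ matrix $M$ with $m$ rows and $m'\le m$ columns, and every $\theta\in[0,1]^{m'}$, some $\xi\in\{0,1\}^{m'}$ satisfies $\|M(\xi-\theta)\|_\infty\le C_0\sqrt m$.

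**Random vectors.** Let $h=\lceil400m^{3/2}\rceil$, and choose $g_1,\dots,g_h\in\{\pm1\}^m$ independently and uniformly. For a fixed unit vector $s$, the variable $\langle g_j,s\rangle$ has second moment $1$ and fourth moment at most $3$. By the Paley–Zygmund inequality, $|\langle g_j,s\rangle|\ge1/2$ holds with probability at least $3/16$. By Hoeffding's inequality, it holds for at least $h/8$ indices $j$, except with probability at most $\exp(-h/128)$.

The unit sphere has a $1/(4\sqrt m)$-net of size at most $(9\sqrt m)^m<\exp(h/128)$. So we can fix the $g_j$ such that this event holds for every point of the net. Passing to a nearest net point changes each inner product by at most $1/4$. Hence every unit vector $s$ satisfies
$$\sum_j|\langle g_j,s\rangle|\ge h/32\ge2m^{3/2}.$$
The left-hand side is the support function of the convex set $\{\sum_j\lambda_jg_j:|\lambda_j|\le1\}$. This set therefore contains the ball of radius $2m^{3/2}$ about the origin.

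**Attributes.** Create $2h$ attributes whose incidence vectors over the alternatives are $(\mathbf 1\pm g_j)/2$. Let $M$ be the matrix with these columns. In addition, give each alternative $\lceil2C_0\sqrt m\rceil+1$ private attributes. The total is $O(m^{3/2})$.

**Explaining an order.** Extend the order to a complete one. Let $y(c)$ be the number of alternatives below $c$. Since $\|2y\|_2\le2m^{3/2}$, we can write $2y=\sum_j\lambda_jg_j$ with $|\lambda_j|\le1$.

Put weight $|\lambda_j|$ on $(\mathbf 1+g_j)/2$ if $\lambda_j\ge0$, and on $(\mathbf 1-g_j)/2$ otherwise. This shows that the polytope
$$\{\theta\in[0,1]^{2h}:M\theta=y+\eta\mathbf 1\},\qquad\eta=\tfrac12\sum_j|\lambda_j|,$$
is nonempty. A vertex of it has at most $m$ fractional coordinates. Rounding these gives $\xi\in\{0,1\}^{2h}$ with $\|M\xi-y-\eta\mathbf 1\|_\infty\le C_0\sqrt m$.

Let $\eta'=\lceil\eta+C_0\sqrt m\rceil$. For every alternative $c$, the deficit $y(c)+\eta'-(M\xi)(c)$ is an integer in $[0,\,2C_0\sqrt m+1]$. Let the voter care about the attributes selected by $\xi$, and about as many private attributes of each $c$ as its deficit. Then $c$ has score $y(c)+\eta'$, so the order is explained. ∎

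### A.2 Proof of Lemma 2

For $a\in\mathbb F_2^d$, let $\nu(a)\in\{0,\dots,q-1\}$ be the integer with binary digits $a_0,\dots,a_{d-1}$. Choose a permutation $\pi$ of $\mathbb F_2^d$ such that $a\mapsto\pi(a)+a$ is also a permutation. For instance, identify $\mathbb F_2^d$ with the additive group of $\mathbb F_q$ and multiply by an element other than $0$ and $1$.

We define $z=z'+z''$. The first part is $z'=\sum_ue'_u\chi_u$ with
$$e'_u=5(\nu(u_1)+1)(-1)^{\pi(u_1)\cdot u_2}.$$
Summing over $u_2$ leaves only the term with $\pi(u_1)=x_2$. So
$$|z'(x)|=5q\big(\nu(\pi^{-1}(x_2))+1\big).$$
The second part is
$$z''(x)=2\nu(x_1)=\sum_{l=0}^{d-1}2^l\big(1-(-1)^{(x_1)_l}\big).$$
Its coefficients $e''_u$ in the basis $\{\chi_u\}$ are integers with $|e''_u|<q$ and $\sum_u|e''_u|<2q$. Thus $e_u=e'_u+e''_u$ is an integer with $|e_u|\le6q$.

For (i), we have $|z(x)|\le5q^2+2q\le6q^2$. By (1),
$$\langle b\chi_w,z'\rangle=q\sum_{u_1}5(\nu(u_1)+1)\sum_{u_2}(-1)^{\pi(u_1)\cdot u_2+(u_1+w_1)\cdot(u_2+w_2)}.$$
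The inner sum vanishes unless $\pi(u_1)+u_1=w_1$. This holds for exactly one $u_1$, and then the inner sum is $\pm q$. So $|\langle b\chi_w,z'\rangle|\le5q^3$. Equation (1) also gives $|\langle b\chi_w,z''\rangle|\le2q^2$. Together these are at most $6q^3$.

For (ii), note that $0\le z''(x)<2q<|z'(x)|$. Hence
$$|z(x)|=5q\big(\nu(\pi^{-1}(x_2))+1\big)\pm2\nu(x_1),$$
with a sign that may depend on $x$. If $x_2\ne x_2'$, two such values differ by at least $5q-4q=q$. If $x_2=x_2'$ and $x_1\ne x_1'$, they differ by at least $2|\nu(x_1)-\nu(x_1')|\ge2$. ∎
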